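# THE MULTIVARIATE RUNS TEST IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Two samples of equal size, $N$ observations in all, have fixed sub-Gaussian laws $F$ and $G$ on a subspace of fixed dimension. The other $d\to\infty$ coordinates are independent standard normal noise. For $d/\log N\to\infty$ we find the limiting power of the Friedman–Rafsky runs test against every such alternative. The detection threshold is $N\asymp(d/\log d)^k$, where $k$ is the lowest order at which the moments of $F$ and $G$ differ. The test is consistent against all such alternatives if and only if $\log d=o(\log N)$ and $(\log N)/d$ has no finite positive limit point. When $d$ is proportional to $\log N$, its power can tend to zero.

*AMS subject classifications.* Primary 62H15; secondary 62G10, 62G20, 60D05, 60F05.
*Key words and phrases.* Two-sample problem, minimal spanning tree, high dimension, detection threshold, hubs.

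## 1. Introduction and results.

Let $F$ and $G$ be probability laws on $\mathbb R^r$ such that

$$\int e^{a|x|^2}(F+G)(dx)<\infty\quad\text{for some }a>0. \tag{1}$$

Let $X_1,\dots,X_n$ have law $F\otimes\mathscr N(0,I_d)$ and let $Y_1,\dots,Y_n$ have law $G\otimes\mathscr N(0,I_d)$, all independently. Put $N=2n$. Let $\mathscr T$ be the Euclidean minimal spanning tree (MST) of the pooled sample, and let $R_N$ count its edges that join an $X$ to a $Y$. The *runs test* of Friedman and Rafsky [9] rejects $H_0\colon F=G$ when

$$T_N:=N^{-1/2}(N-2R_N)>z_\alpha .$$

Here $0<\alpha<1$, $\Phi(z_\alpha)=1-\alpha$, and $\Phi$ is the standard normal distribution function. The test is rotation invariant, so the $r$ informative directions need not be known. Throughout, $r$, $F$ and $G$ are fixed, (1) holds, and $d=d(N)\to\infty$.

Friedman and Rafsky expected their test to detect general alternatives. Henze and Penrose [10] confirmed this in fixed dimension by identifying the limit of $R_N/N$. They also observed that for equal sample sizes the limiting null variance does not involve the dimension. Their consistency proof uses the fact that neighbors in the tree are close together. For the data above, this fails unless $N$ is at least exponentially large in $d$. Yet high-dimensional data are a principal use of the test (see [5]). We ask whether its power against general alternatives survives there, and how many observations are needed.

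Earlier work on power treats fixed dimension [1], or fixed sample size with $d\to\infty$ ([2], [15]). Closest to the present paper is Chen [4], who finds the local power of nearest neighbor tests against Gaussian location and scale alternatives when $d$ is a sufficiently small multiple of $\log N$. The function $I$ below appears there in another parametrization, as do estimates for mutual and shared neighbors in that regime. For kernel tests, Yan and Zhang [17] relate the order of the detectable moments to the joint growth of $N$ and $d$. Matching moments also govern computational lower bounds for finding a hidden non-Gaussian direction [7]. We know of no corresponding result for the runs test.

Set $\phi=(F+G)/2$ and $\nu=(F-G)/2$. The function

$$I(\theta)=\tfrac12\left\{\log(1+\theta)-\frac{\theta}{(1+\theta)^2}\right\}$$

is an increasing bijection of $[0,\infty]$, and $I(\theta)\sim3\theta^2/4$ as $\theta\to0$. Define

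$$J(\theta)=\int\frac{\int e^{-\theta|x-y|^2/2}\,\nu(dy)}{\int e^{-\theta|x-y|^2/2}\,\phi(dy)}\,\nu(dx),\qquad J(\infty)=\int\Big(\frac{d\nu}{d\phi}\Big)^2d\phi .$$

The first two theorems are the counterparts of those in [10].

**THEOREM 1.** *For every sequence $d\to\infty$, the permutation distribution of $T_N$ given the pooled sample converges weakly, in probability, to $\mathscr N(0,1)$. In particular, $T_N\to_{\mathscr D}\mathscr N(0,1)$ under $H_0$.*

**THEOREM 2.** *If $(\log N)/d\to\gamma\in(0,\infty]$ and $I(\theta)=\gamma$, then*

$$\frac{R_N}{N}\to\frac{1-J(\theta)}2\quad\text{in probability.}$$

For $\gamma=\infty$ this is the Henze–Penrose limit. Our main result concerns $\gamma=0$, which includes all sample sizes polynomial in $d$. By (1), $F$ and $G$ are determined by their moments. So if $F\ne G$, there is a least $k\ge1$ such that the tensor

$$\Delta=\int x^{\otimes k}\,(F-G)(dx)$$

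is nonzero. Let $\|\Delta\|^2$ be the sum of the squares of its $r^k$ entries, and put

$$\mu_N=\frac{\|\Delta\|^2}{4\,k!}\,\sqrt N\left(\frac{4\log N}{3d}\right)^{k/2}.$$

**THEOREM 3.** *Suppose $F\neq G$ and $d/\log N\to\infty$. If $\mu_N\to\mu<\infty$, then $T_N\to_{\mathscr D}\mathscr N(\mu,1)$. If $\mu_N\to\infty$, then $T_N/\mu_N\to1$ in probability. Hence the power of the runs test is*

$$\Phi(\mu_N-z_\alpha)+o(1).$$

**THEOREM 4.** *Fix $r\geq1$ and a sequence $d\to\infty$. The power of the runs test tends to $1$ for every pair $F\ne G$ satisfying (1) if and only if*

(a) *$\log d=o(\log N)$, and*

(b) *$(\log N)/d$ has no limit point in $(0,\infty)$.*

*For every $\gamma\in(0,\infty)$ there is a pair with smooth compactly supported densities for which the power tends to $0$ whenever $(\log N)/d\to\gamma$.*

**REMARK 1.** In Theorem 3 the power rises from $\alpha$ to $1$ at sample sizes of order $(d/\log d)^k$. Thus every fixed alternative in this model is detected with polynomially many observations, although $R_N/N\to1/2$ just as under $H_0$. By Theorem 1, all statements about power also hold for the exact permutation test.

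**REMARK 2.** Power is not monotone in the sample size. For the pair in Theorem 4 it tends to $1$ when $N\sim d^k$, to $0$ when $N\sim e^{\gamma d}$, and to $1$ again when $(\log N)/d\to\infty$. The Gaussian kernel is positive definite, but the normalization in $J(\theta)$ destroys this property.

**REMARK 3.** When $d$ is at least a power of $N$, most edges of $\mathscr T$ attach a point to a *hub*, a point of unusually small norm (cf. [14]). Our bound on the number of other edges far exceeds $\sqrt N$, and these edges depend on the sample nonlocally. The main task is to show that their contributions cancel. We do this by bounding derivatives of every order of the probability that given edges lie in the MST. The proofs use the Gaussian form of the noise and the equality of the sample sizes, and we make no claim without these assumptions.

## 2. Nearest neighbors and the null distribution.

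Write $\ell=\log N$ and define $\theta_N$ by $dI(\theta_N)=\ell$. Passing to subsequences, we may assume $\ell/d\to\gamma\in[0,\infty]$, so that $\theta_N\to\theta=I^{-1}(\gamma)$. Constants $C$ do not depend on $N$, and inequalities are asserted for large $N$.

List the observations as $Z_1,\dots,Z_N$, where $(Z_{2i-1},Z_{2i})$ is $(X_i,Y_i)$ in an independent random order. Call these two points *partners*. The $n$ pairs are independent. Write $Z_i=(S_i,W_i)$, with *signal* $S_i\in\mathbb R^r$ and *noise* $W_i\in\mathbb R^d$. The *label* $\varepsilon_i$ is $1$ for an $X$ and $-1$ for a $Y$. Put $D_{ij}=|Z_i-Z_j|^2$ and

$$U=\sum_{ij\in\mathscr T}\varepsilon_i\varepsilon_j=N-1-2R_N .$$

The distances are almost surely distinct. We use the *cycle property*: $ij\in\mathscr T$ if and only if no path of shorter edges joins $i$ to $j$.

When $\gamma<\infty$, we condition $F$ and $G$ on the ball $\{|x|^2\le C\ell\}$, with $C$ so large that the discarded mass is $O(N^{-20})$. This changes the law of the sample by $o(1)$ in total variation, and each moment by $O(N^{-10})$. We keep the symbols $F,G,\phi,\nu$ for the conditioned measures, except in limiting expressions.

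Let $g_N(x)$ be the expected label of the sample point nearest to $(x,W)$, where $W$ is an independent standard normal vector.

**LEMMA 1.** *If $\gamma<\infty$, the maximum degree of $\mathscr T$ is $o_P(N)$. Moreover, for some $\kappa\in(0,1/2)$ depending only on $\gamma$ and the original laws $F,G$,*

$$U=N\int g_N\,d\nu+O_P(N^{1-\kappa}). \tag{2}$$

**PROOF.** Let $\pi(i)$ be the nearest neighbor of $i$. Fix $\beta\in(0,1/2)$, define $\vartheta$ by $dI(\vartheta)=(1-\beta)\ell$, and put $s=\vartheta/(1+\vartheta)$. Then $s$ is bounded away from $1$, and

$$I(\vartheta)=\tfrac12\{s^2-s-\log(1-s)\}\ge3s^2/4 .$$

So $ds^2\le4\ell/3$, and $ds^2\asymp\ell$ uniformly in $\beta$. The density of $\mathscr N(sw,(1-s)I_d)$ with respect to $\mathscr N(0,I_d)$ is

$$Q(w,y)=(1+\vartheta)^{d/2}\exp\{-\vartheta|w-y|^2/2+s|w|^2/2\}.$$

If $w,z$ are independent standard normal vectors and $y=sw+\sqrt{1-s}\,z$, then

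$$\log Q(w,y)=-\tfrac d2\log(1-s)+\tfrac12\{s^2|w|^2+2s\sqrt{1-s}\;w\cdot z-s|z|^2\}.$$

This has mean $(1-\beta)\ell$. By Bernstein's inequality [3], it is within $\beta\ell/2$ of its mean except with probability $O(N^{-\beta^2/C})$. So, for $w$ outside a set of probability $O(N^{-\beta^2/C})$, that event has conditional probability at least $1/2$. Changing measure, for such $w$,

$$P\{Q(w,W)\ge N^{1-3\beta/2}\}\ge\tfrac12N^{-1+\beta/2}.$$

Write $Q_{ij}=Q(W_i,W_j)$. By this bound and (1), except with polynomially small probability, some $j\neq i$ has $Q_{ij}\ge N^{1-3\beta/2}$ and $\vartheta|S_i-S_j|^2\le\beta\ell$. Then $D_{i\pi(i)}\le D_{ij}$ gives $Q_{i\pi(i)}\ge N^{1-2\beta}$. Call $i$ *regular* if this last inequality holds.

Gaussian integration yields

$$E(Q_{12}Q_{21})^{1/2}=\{1+s^2(1-s)/4\}^{-d/2}\le N^{-\kappa_1},$$

$$EQ_{13}Q_{23}=\{1-s^2(1-s)^2\}^{-d/2}\le e^{ds^2/2}\le N^{2/3},$$

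where $\kappa_1>0$ depends only on $\gamma$. By Markov's inequality, the expected number of pairs of regular mutual nearest neighbors is at most $N^{1+2\beta-\kappa_1}$. The expected number of pairs of regular points with a common nearest neighbor is at most $N^{5/3+4\beta}$.

Let $M$ count all pairs of mutual nearest neighbors, and let $n_j=|\pi^{-1}(j)|$. Taking $\beta$ small, we obtain $\kappa\in(0,1/2)$ with

$$EM=O(N^{1-2\kappa}),\qquad E\sum_jn_j^2=O(N^{2-2\kappa}).$$

The tree consists of the $N-M$ nearest neighbor edges and $M-1$ others. Hence its maximum degree is at most $\max_jn_j+M=o_P(N)$. Also $|U-V|\le2M$, where $V=\sum_i\varepsilon_i\varepsilon_{\pi(i)}$.

Resampling one pair of partners affects only their own terms in $V$ and the terms of points that have one of them as nearest neighbor, before or after resampling. The Efron–Stein inequality [3] therefore gives $\operatorname{Var}V\le C(N+E\sum n_j^2)$. Finally, adding an independent point with label $\varepsilon_i$ changes $\pi(i)$ with probability at most $1/n$. Thus $EV=n\int g_N\,d(F-G)+O(1)$, and (2) follows. □

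**LEMMA 2.** *If $\gamma=\infty$, the maximum degree of $\mathscr T$ is $o_P(N)$, and $U/N\to J(\infty)$ in probability.*

**PROOF.** Deleting a set of vertices preserves all tree edges not meeting that set. So the number of edges changed is at most twice the sum of the deleted degrees. In a sample class of size at least $n$, each point has expected degree at most $4$. Hence, by altering $O_P(\sqrt N)$ edges, we may pass to $N$ independent observations with fair labels. Given the points, the labels are then independent with means $u(S_i)$, where $u=d\nu/d\phi\in[-1,1]$.

Fix an integer $K$, and let $\mathscr K(i)$ be the set of the $K$ nearest neighbors of $i$. Suppose $ij\in\mathscr T$, $j\notin\mathscr K(i)$ and $i\notin\mathscr K(j)$. When edges are inserted in order of length, $ij$ merges two components with more than $K$ vertices each. At most $N/K$ components of that size are ever formed from two smaller ones, so there are at most $N/K$ such edges.

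Condition on $Z_1=(x,w)$, with $x$ in the support of $\phi$ and $|w|^2\le2d$. Put

$$\Psi(t)=P(|w-W|^2\le t). \tag{3}$$

This function is log-concave by Prékopa's theorem on marginals [13], since $\{(y,t):|w-y|^2\le t\}$ is convex. Fix $b,\eta>0$ and choose $t$ with $\Psi(t)=b/N$. Since $\Psi(6d)\ge1/2$, the slope of $\log\Psi$ at $t$ is at least $(6d)^{-1}\log(N/2b)\to\infty$. Hence $N\Psi(t-\eta)\to0$. Also $t=o(d)$, since $\Psi(\eta'd)\ge e^{-C(\eta')d}$ for each $\eta'>0$.

If $b$ is large, then with probability close to $1$ at least $K$ other points satisfy $|W_j-w|^2\le t$ and $|S_j-x|^2\le\eta$. In that case, provided no point has $|W_j-w|^2\le t-\eta$, every $j\in\mathscr K(1)$ has $|S_j-x|^2\le2\eta$. Therefore, in probability,

$$\max_{j\in\mathscr K(1)}|S_j-x|\to0,\qquad\max_{j\in\mathscr K(1)}|W_j-w|^2/d\to0. \tag{4}$$

As $|W_1-W_2|^2/d\to2$, the sets $\mathscr K(1)$ and $\mathscr K(2)$ meet with probability $o(1)$. So the maximum degree is at most $N/K+o_P(N)$ for every $K$, which proves the first assertion. The conditional variance of $U$ is at most the sum of the squared degrees, so

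$$U=\sum_{ij\in\mathscr T}u(S_i)u(S_j)+o_P(N).$$

Given $Z_1=(x,w)$, the function $q(y)=(N-1)P(2\in\mathscr K(1)\mid S_2=y)$ is nonincreasing in $|y-x|$, and $\int q\,d\phi=K$. Thus $q\,d\phi/K$ is a mixture of normalized restrictions of $\phi$ to balls centered at $x$. By (4), it concentrates at $x$. For $\phi$-almost every $x$, the $\phi$-averages of $|u-u(x)|$ over shrinking balls tend to zero ([11], Chapter 2). Consequently

$$E\sum_{j\in\mathscr K(1)}|u(S_j)-u(S_1)|\to0 .$$

Since $K$ is arbitrary, $\sum_{ij\in\mathscr T}|u(S_i)-u(S_j)|=o_P(N)$. Root the tree and assign each edge to its endpoint farther from the root. This gives $U=\sum_iu(S_i)^2+o_P(N)$, and the law of large numbers completes the proof. □

**PROOF OF THEOREM 1.** By Lemmas 1 and 2, it suffices to treat deterministic trees of maximum degree $o(N)$, with $\varepsilon$ uniform among sign vectors of sum zero.

Independently take a fair sign $\sigma$, and a variable $m$ distributed as half the absolute value of a sum of $N$ fair signs. Reverse the signs on a uniform $m$-subset $A$ of $\{i:\varepsilon_i=\sigma\}$. The resulting signs $\varepsilon'$ are independent and fair. So are their products along the edges of a tree, whence $U(\varepsilon')/\sqrt N\to_{\mathscr D}\mathscr N(0,1)$. Also $U(\varepsilon)=O_P(\sqrt N)$, since $\sum_{i\in A}\deg(i)=O_P(\sqrt N)$.

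Put $y_i=\sum_{j:ij\in\mathscr T}\varepsilon_j$, and let $e(A)$ count the edges within $A$. Then $Ee(A)=O(1)$, and

$$U(\varepsilon')-U(\varepsilon)=-2\sigma\sum_{i\in A}y_i+4e(A).$$

Given $(\varepsilon,\sigma,m)$, the sum over $A$ has variance at most $(m/n)\sum y_i^2$ and mean

$$\frac mN\Big\{\sum_j\deg(j)\varepsilon_j+2\sigma U(\varepsilon)\Big\}.$$

Distinct $\varepsilon_j$ are negatively correlated. Hence $E\sum y_i^2\le2N$ and $E(\sum\deg(j)\varepsilon_j)^2\le\sum\deg(j)^2=o(N^2)$. It follows that $U(\varepsilon')-U(\varepsilon)=o_P(\sqrt N)$. □

## 3. Proof of Theorem 2.

The second part of the next result is needed in Section 4.

**PROPOSITION 1.** (a) *If $0<\gamma<\infty$, then for each $x$,*

$$g_N(x)\to\frac{\int e^{-\theta|x-v|^2/2}\,\nu(dv)}{\int e^{-\theta|x-v|^2/2}\,\phi(dv)} .$$

(b) *If $\gamma=0$, there are $\rho>0$ and uniformly bounded holomorphic functions $\Gamma_N$ on $\{z\in\mathbb C^r:|z|<\rho\}$ such that*

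$$g_N(x)=\Gamma_N(\theta_Nx)+O(N^{-10})$$

*uniformly for real $x$ with $|\theta_Nx|<\rho$. For real $z$ in this ball,*

$$\Gamma_N(z)\to\frac{\int e^{z\cdot v}\,\nu(dv)}{\int e^{z\cdot v}\,\phi(dv)} .$$

**PROOF.** Condition on the noise $w$ of the query point, and consider any sequence with $|w|^2/d\to1$. Let $\Psi$ be as in (3), and set $\xi=\theta_N(|w-W|^2-d-|w|^2)/(2\ell)$. Then

$$\log Ee^{-\lambda\ell\xi}=\frac d2\{\lambda\theta_N-\log(1+\lambda\theta_N)\}+\frac{|w|^2\lambda^2\theta_N^2}{2(1+\lambda\theta_N)} .$$

After division by $\ell$, this converges to a smooth strictly convex function $\Lambda(\lambda)$ with $\Lambda'(1)-\Lambda(1)=1$. When $\gamma=0$, the limit is $\lambda^2$.

By the Gärtner–Ellis theorem ([6], Theorem 2.3.6), $\ell^{-1}\log P(\xi\le y)$ converges near $y_0=-\Lambda'(1)$ to $\inf_\lambda\{\lambda y+\Lambda(\lambda)\}$. At $y_0$ this limit has value $-1$ and derivative $1$. The functions are concave, so their derivatives converge locally uniformly. Thus, if $N\Psi(t_N)=1$,

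$$N\Psi(t_N+2y/\theta_N)\to e^y\quad\text{locally uniformly},\qquad N\Psi(t_N+2y/\theta_N)\le e^{2\max(y,0)}. \tag{5}$$

Suppose $\theta_Nx\to z$. Consider the $X$'s whose squared distance from $(x,w)$ is at most $|x|^2+t_N+2y/\theta_N$. By (5) and dominated convergence, their expected number tends to $\frac12e^ya_F$, where

$$a_F=\int e^{z\cdot v-\theta|v|^2/2}F(dv).$$

The rescaled least distance to an $X$ therefore has limiting survival function $\exp(-e^ya_F/2)$. The same holds, independently, for the $Y$'s. So the expected label tends to $(a_F-a_G)/(a_F+a_G)$. This proves (a), and identifies the limit in (b).

Now let $\gamma=0$, so that $\theta_N\asymp(\ell/d)^{1/2}$. For $|z|\le1$ and $|v|^2\le C\ell$, the quantity $\zeta=2z\cdot v/\theta_N-|v|^2$ is $o(\sqrt{d\ell})$. Write $\psi=\Psi'$ and

$$\Psi_F(t)=\int\Psi(t+\zeta)F(dv),\qquad\psi_F(t)=\int\psi(t+\zeta)F(dv),$$

and similarly for $G$. Let $\mathscr J=\{t\in\mathbb R:|t-2d|\le C_0\sqrt{d\ell}\}$. Define $\Gamma_N(z)$ as the integral of

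$$\int_{\mathscr J}n\{\psi_F(1-\Psi_G)-\psi_G(1-\Psi_F)\}\{(1-\Psi_F)(1-\Psi_G)\}^{n-1}dt \tag{6}$$

over $\{w:\big||w|^2-d\big|\le C_0\sqrt{d\ell}\}$, with respect to standard normal measure. For real $z=\theta_Nx$, this is the expected label restricted to the event that $w$ lies in this set and the least squared distance, minus $|x|^2$, lies in $\mathscr J$. For large $C_0$, chi-squared tail bounds show that the restriction costs $O(N^{-10})$.

It remains to bound (6) for complex $z$. The product formula for Bessel functions ([16], Section 15.41) expresses the noncentral chi-squared density as

$$\psi(t)=\text{const}\cdot t^{d/2-1}e^{-t/2}\prod_m(1+t/\tau_m),\qquad\tau_m>0,\quad\sum_m\tau_m^{-1}=\frac{|w|^2}{2d}.$$

Hence $\psi$ is log-concave on $(0,\infty)$, and is holomorphic and nonzero for $\operatorname{Re}t>0$. For $\operatorname{Re}t\ge d$,

$$|(\log\psi)''(t)|\le\frac1{2d}+\sum_m\frac1{(d+\tau_m)^2}\le\frac1{2d}+\sum_m\frac1{4d\tau_m}\le\frac Cd .$$

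The mode of a unimodal density is within $\sqrt3$ standard deviations of the mean. So $(\log\psi)'$ vanishes at a point $2d+O(\sqrt{d\ell})$. Therefore $|(\log\psi)'|\le C\theta_N$ on the complex disc $|t-2d|\le2C_0\sqrt{d\ell}$. Integration over $[t-1/\theta_N,t]$ gives $\psi(t)\le C\theta_N\Psi(t)$ on $\mathscr J$. For $t\in\mathscr J$ it follows that

$$|\psi(t+\zeta)|\le e^{C\theta_N|\zeta|}\psi(t),\qquad|\Psi(t+\zeta)-\Psi(t)|\le C\theta_N|\zeta|e^{C\theta_N|\zeta|}\Psi(t).$$

Here $\theta_N|\zeta|\le2|z||v|+\theta_N|v|^2$. By (1), if $\rho$ is small and $|z|<\rho$, then $|\psi_F|\le C\psi$ and $|\Psi_F-\Psi|\le\Psi/4$, and likewise for $G$. Thus (6) is holomorphic in $z$, with modulus at most

$$C\int n\psi\,(1-3\Psi/4)^{2n-2}dt\le C.\qquad\square$$

**PROOF OF THEOREM 2.** For $\gamma<\infty$, combine (2), Proposition 1(a) and bounded convergence. For $\gamma=\infty$, use Lemma 2. □

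## 4. Proof of Theorem 3.

In this section $\gamma=0$, so $\theta_N^2\sim4\ell/(3d)$. By Proposition 1(b) and Vitali's theorem, the Taylor coefficients of $\Gamma_N$ at $0$ converge to those of its limit. The expansion of the limit begins with $\langle\Delta,z^{\otimes k}\rangle/(2k!)$.

Since $|g_N|\le1$, for every real $x$ the value $g_N(x)$ differs from the degree-$k$ Taylor polynomial of $\Gamma_N$, evaluated at $\theta_Nx$, by $O(|\theta_Nx|^{k+1}+N^{-10})$. The moments of $\nu$ of order below $k$ are $O(N^{-10})$. Therefore

$$\int g_N\,d\nu=\Big(\frac{\|\Delta\|^2}{4\,k!}+o(1)\Big)\theta_N^k+O(N^{-10}). \tag{7}$$

Together with (2), this will suffice when $d$ is at most a small power of $N$. Until the final proof of this section, assume $d\ge N^\delta$ for a fixed $\delta>0$. Call a quantity *negligible* if it is $O(N^{-C})$ for every $C$.

Put $\tau=\sqrt{2d\ell}$, and define $a_i$ and $c_{ij}$ by

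$$|W_i|^2=d-\sqrt2\,\tau a_i,\qquad\frac{W_i\cdot W_j}{|W_i||W_j|}=\frac{\tau c_{ij}}d .$$

By rotation invariance, the $a_i$ and the $c_{ij}$ along the edges of any fixed forest are mutually independent. Let $\xi$ be one of these variables. The usual chi-squared and spherical estimates give

$$P(\xi\ge x)=N^{-x^2+o(1)},\qquad EN^{2x\xi}\le N^{x^2+o(1)}$$

for fixed $x>0$. So, for independent variables $\xi_m$ of this kind and fixed positive $y_m$ and $t$,

$$P\Big(\sum_my_m\xi_m\ge t\Big)\le N^{-t^2/\sum y_m^2+o(1)}. \tag{8}$$

The set of *hubs* is $H=\{i:a_i\ge1/2\}$. Fix $\beta=10^{-4}$.

**LEMMA 3.** *Except with negligible probability, the following hold.*

(i) *All $|a_i|$ and $|c_{ij}|$ are at most $\sqrt\ell$.*

(ii) *For each $i$ there is a hub $j\ne i$ with $\sqrt2a_j+2c_{ij}\ge\sqrt6-\beta$.*

(iii) *The graph on $H$ with edge set $\{ij:c_{ij}\ge0.8\}$ is connected.*

**PROOF.** Part (i) is a standard tail bound. For (ii), put $\lambda=1-\beta/\sqrt6$. Given $W_i$, the events $\{a_j\ge\lambda/\sqrt3,\ c_{ij}\ge\lambda\sqrt{2/3}\}$ are independent, each with probability $N^{-\lambda^2+o(1)}$. Any one of them suffices.

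For (iii), condition on the norms. We may assume $M:=|H|\ge N^{0.74}$. The directions of the hubs are independent and uniform. Each determines a cap of adjacent directions, of measure $p=N^{-0.64+o(1)}$.

Two caps whose centers satisfy (i) intersect in measure at most $(1+o(1))p^2$. Indeed, project a uniform direction on the two centers and multiply by $\sqrt d$. On $[-\ell,\ell]^2$ the joint density is $1+o(1)$ times the product of its marginals, and the complement has negligible probability.

By Cauchy–Schwarz, the union of $m$ such caps has measure at least $mp/\{1+(1+o(1))mp\}$. Fix a set of $m\le M/2$ hubs. The probability that its directions satisfy (i) and that no edge leaves it is at most

$$\exp\{-M\min(mp,1)/6\}.$$

For $m\le M/\ell^2$, this remains negligible after multiplication by $N^m$. For larger $m$ the union of caps has measure $1-o(1)$, so the probability is at most $3^{-M}$, while there are at most $2^M$ sets. □

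Call deterministic signals *admissible* if all their coordinates lie in $[-d^{1/4},d^{1/4}]$. On (i), uniformly over admissible signals,

$$D_{ij}=2d-\tau\{\sqrt2a_i+\sqrt2a_j+2c_{ij}+o(1)\}. \tag{9}$$

We use the following terms, all of which depend on the noise alone.

- The edge $ij$ is *short* if $\sqrt2a_i+\sqrt2a_j+2c_{ij}\ge3$.
- We write $i\to j$ if $\sqrt2a_j+2c_{ij}\ge\sqrt6-2\beta$.
- We write $i\Rightarrow j$ if $i\to j$ and $j\notin H$.

Let $\mathscr B$ consist of the short edges, together with the edges $ij$ for which $i\to j$ and $i\Rightarrow l$ for some $l$. Let $\mathscr F$ be the forest that joins each $i\notin H$ to its nearest hub $h_i$. If $H$ is empty, take $\mathscr F$ empty.

**LEMMA 4.** *On the event of Lemma 3, the symmetric difference of $\mathscr T$ and $\mathscr F$ is contained in $\mathscr B$, for all admissible signals. With $\kappa_0=0.005$,*

$$P(12\in\mathscr B)\le N^{-1-\kappa_0},\qquad P(12,13\in\mathscr B)\le N^{-3/2-\kappa_0},\qquad P(12,34\in\mathscr B)\le N^{-2-\kappa_0}. \tag{10}$$

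**PROOF.** By (9) and (ii), if $i\notin H$ and $D_{ij}\le D_{ih_i}$, then $i\to j$.

Suppose $ij\in\mathscr T$ is not short. Since $\sqrt2+1.6>3$, (iii) and (9) show that any two hubs are joined by a path of edges shorter than $ij$. By the cycle property, some endpoint, say $i$, is not a hub and has $D_{ij}\le D_{ih_i}$. If $j\in H$, then $j=h_i$ and $ij\in\mathscr F$. Otherwise $i\Rightarrow j$, so $ij\in\mathscr B$.

Conversely, suppose $i\notin H$ and $ih_i\notin\mathscr T$. Then the nearest neighbor $l$ of $i$ is not a hub. Thus $i\Rightarrow l$ and $i\to h_i$, so $ih_i\in\mathscr B$.

For the probabilities, put $c_0=0.871$. If $i\Rightarrow j$, then $a_j<1/2$ and $c_{ij}\ge c_0+(1/2-a_j)/\sqrt2$. These imply $a_j/2+c_0c_{ij}\ge1/4+c_0^2$. So (8) gives

$$P(1\to2)\le N^{-0.999},\qquad P(1\Rightarrow2)\le N^{-1.008},\qquad P(2\to1,\ 3\to1)\le N^{-1.499}. \tag{11}$$

An edge is short with probability at most $N^{-9/8+o(1)}$. For $l\ne2$, the events $1\to2$ and $1\Rightarrow l$ are independent. Summing over $l$ gives $P(12\in\mathscr B)=O(N^{-1.007})$.

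If $34\in\mathscr B$, then $34$ is short, or $3\to4$, or $4\to3$. This event depends only on $W_3,W_4$ and has probability $O(N^{-0.999})$. It is independent of every way of placing $12$ in $\mathscr B$, except those with $l\in\{3,4\}$. The latter have probability $O(N^{-2.007})$. Hence $P(12,34\in\mathscr B)=O(N^{-2.006})$.

Finally suppose $12,13\in\mathscr B$. The cases with $1\to2$ or $1\to3$ have probability $O(N^{-1.998})$, by independence. Adding the defining inequalities and using (8), both edges are short with probability at most $N^{-36/20+o(1)}$. In the same way, $12$ is short and $3\to1$ with probability at most $N^{-1.64}$, and symmetrically. There remains the case $2\to1$, $3\to1$ and $2\Rightarrow l$.

- The values $l\notin\{1,3\}$ contribute at most $N\cdot N^{-1.499}N^{-1.008}=N^{-1.507}$.
- If $l=1$, then $c_{12},c_{13}\ge c_0$, which has probability at most $N^{-1.51}$.
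- If $l=3$, then $2\to1$ and $2\Rightarrow3$, which has probability at most $N^{-2.007}$.

This proves (10). □

The next lemma supplies the smoothness we need. Bounding the measure of faces by disjoint regions outside a polytope is an idea of Nazarov [12]. Fang, Koike, Liu and Zhao [8] use it for Gaussian derivatives of order up to three. We need all orders, on a sphere, and the number of faces may greatly exceed $d$.

Let $\omega$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Let $v_l$ be finitely many unit vectors with $|v_l\cdot v_m|\le2\ell/\sqrt d$ for $l\ne m$. For a set $A$ of indices, of bounded size, let $p_A(b)$ be the joint density of $(\omega\cdot v_l)_{l\in A}$ at $(b_l)_{l\in A}$. Put

$$\sigma_A(b)=p_A(b)\,P(\omega\cdot v_l\le b_l\text{ for }l\notin A\mid\omega\cdot v_l=b_l\text{ for }l\in A).$$

**LEMMA 5.** *Let each $b_l(x)$ be a polynomial of degree at most two, bounded in absolute value by $3\ell$ on $[-1,1]$. For each fixed $K$ and each index $j$,*

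$$\Big|\frac{d^K}{dx^K}\,\sigma_{\{j\}}(b(x))\Big|\le\ell^{C_K},\qquad|x|\le1,$$

*where $C_K$ depends only on $K$.*

**PROOF.** Any bounded number of the $v_l$ have Gram matrix $I+o(1)$. Let $y$ be the vector in the span of $(v_l)_{l\in A}$ with $y\cdot v_l=b_l$ for $l\in A$. Then $|y|=O(\ell)$. Put $\varrho=(d-|y|^2)^{1/2}$.

The density $p_A$ is proportional to $\varrho^{d-|A|-2}$. Conditionally, $\omega=y+\varrho\,\omega'$, where $\omega'$ is a uniform unit vector orthogonal to that span. Thus

$$\sigma_A=p_A\,P\{\omega'\cdot v_l\le(b_l-y\cdot v_l)/\varrho\text{ for }l\notin A\}.$$

This is continuous in $b$, because no $\omega'\cdot v_l$ with $l\notin A$ has an atom. Also $\partial\sigma_A/\partial b_l=\sigma_{A\cup\{l\}}$ for $l\notin A$. The last probability is therefore continuously differentiable in its thresholds, and the chain rule gives

$$\frac{d\sigma_A}{dx}=\frac{d\log p_A}{dx}\,\sigma_A+\sum_{l\notin A}\varrho\,\frac d{dx}\Big(\frac{b_l-y\cdot v_l}\varrho\Big)\,\sigma_{A\cup\{l\}} .$$

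The coefficients, and their derivatives of each fixed order, are bounded by powers of $\ell$. After $K$ iterations only sets of size at most $K+1$ occur, each a bounded number of times. So it suffices to prove, for fixed $m$, that

$$\sum_{|A|=m}\sigma_A(b)\le C\ell^m. \tag{12}$$

Let $E_A$ be the event that $\{l:\omega\cdot v_l>b_l+1/\ell\}=A$. Increase each $b_l$, $l\in A$, by an amount in $(1/\ell,2/\ell)$, and let $\tilde y,\tilde\varrho$ be the new values of $y,\varrho$. Then $|\tilde y-y|=O(1/\ell)$ and $\tilde\varrho/\varrho=1+O(1/d)$. So $p_A$ changes by a bounded factor.

For $l\notin A$, near orthogonality gives $(\tilde y-y)\cdot v_l=O(d^{-1/2})$. Hence $(y+\varrho\,\omega')\cdot v_l\le b_l$ implies

$$(\tilde y+\tilde\varrho\,\omega')\cdot v_l\le b_l+O(d^{-1/2}+\ell/d)\le b_l+1/\ell .$$

Integrating over the increments, we obtain $P(E_A)\ge C^{-1}\ell^{-m}\sigma_A(b)$. The events $E_A$ are disjoint, so (12) follows. □

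Let $f=f_N$ be uniformly bounded functions on cubes $[-L,L]^q$, where $q$ is fixed and $L=L_N$. Say that $f$ is *smooth at scale $L$* if the following holds for each fixed $K$. Uniformly over the segments crossing the cube parallel to an axis, $f$ is within $O(N^{-10})$ of a function on the segment whose $K$th derivative is $O(N^2L^{-K})$.

**LEMMA 6.** *Let $f$ be smooth at scale $L$. Fix $\eta>0$ and suppose $L'=LN^{-\eta}\ge1$. Let $\lambda=\lambda_N$ be signed measures on $[-L',L']^q$. Suppose that each absolute moment of $|\lambda|$ is bounded in $N$, and that the moments of $\lambda$ of order below a fixed $m$ are $O(N^{-10})$. Then there is a grid $\mathscr G\subset[-L',L']^q$ of bounded size, not depending on $f$, such that*

$$\Big|\int f\,d\lambda\Big|\le C(L')^{-m}\max_{\mathscr G}|f|+O(N^{-10}).$$

**PROOF.** Choose $K\geq2$ with $\eta K\ge12$. By Taylor's theorem, on each axis-parallel segment of the smaller cube, $f$ is within $O(N^{-10})$ of a polynomial of degree below $K$. Let $\Pi_i$ be Lagrange interpolation in coordinate $i$ at $K$ equally spaced points of $[-L',L']$. These operators are bounded in supremum norm, so $\|f-\Pi_if\|_\infty=O(N^{-10})$. Hence

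$$f-\Pi_1\cdots\Pi_qf=\sum_i\Pi_1\cdots\Pi_{i-1}(f-\Pi_if)=O(N^{-10}).$$

In the polynomial $\Pi_1\cdots\Pi_qf$, a monomial of degree $j$ has coefficient at most $C(L')^{-j}\max_{\mathscr G}|f|$ in absolute value, where $\mathscr G$ is the product grid. Now integrate term by term. □

Fix $\eta>0$ with $\eta<\delta/8$ and $4k\eta<\kappa_0$. Put $U'=\sum_{ij\in\mathscr F}\varepsilon_i\varepsilon_j$.

**PROPOSITION 2.** $E(U-U')^2=o(N+N^2d^{-k})$.

**PROOF.** Let $\chi_e=\mathbf 1\{e\in\mathscr T\}-\mathbf 1\{e\in\mathscr F\}$. For edges $e,e'$ and admissible signals $s_1,\dots,s_N$, let $f(s_1,\dots,s_N)$ be the expectation of $\chi_e\chi_{e'}$ over the noise. By Lemma 4, up to a negligible error,

$$|f|\le P(e,e'\in\mathscr B). \tag{13}$$

We claim that if $i$ does not belong to both edges, then $f$ is smooth at scale $d^{1/4}$ as a function of $s_i$, uniformly in the other signals.

If $i$ belongs to one of the edges, let $j$ be the other endpoint of that edge. Otherwise take any $j\ne i$. Condition on $|W_i|$ and on all other noise vectors. This determines $H$. At negligible cost, assume that the conditioning variables satisfy Lemma 3(i).

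Given also $t=D_{ij}$, the product $\chi_e\chi_{e'}$ is a signed sum of at most $16$ indicators

$$\mathbf 1\{D_{il}>t_l\text{ for all }l\ne i,j\}, \tag{14}$$

where the $t_l\in[-\infty,\infty]$ depend only on $t$, the conditioning variables and the other signals. Indeed, indicators of this form are closed under products, and there are three kinds of events to check.

- The edge $ij$ is in $\mathscr T$ exactly when $D_{il}>t$ for every $l\neq j$ that is joined to $j$, avoiding $i$, by edges of squared length below $t$.
- Let $ab$ be an edge not containing $i$. Take the components of $a$ and $b$ in the graph of edges shorter than $ab$ that avoid $i$. Then $ab\in\mathscr T$ exactly when these components differ and, in at least one of them, every $l$ has $D_{il}>D_{ab}$. Inclusion–exclusion gives three terms. Any condition on $l=j$ is decided by $t$.
- Membership of $ij$ in $\mathscr F$ is decided by $t$, unless $i\notin H$ and $j\in H$. In that case it means $D_{il}>t$ for all other hubs $l$. For $ab$ not containing $i$, with $a\notin H$ and $b\in H$, the only possible condition on $i$ is $D_{ia}>D_{ab}$.

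Put $\omega=\sqrt d\,W_i/|W_i|$, $v_l=W_l/|W_l|$, $t_j=t$ and

$$b_l=\frac{\sqrt d\,\{|s_i-s_l|^2+|W_i|^2+|W_l|^2-t_l\}}{2|W_i||W_l|}. \tag{15}$$

Then $D_{il}>t_l$ means $\omega\cdot v_l<b_l$, and $D_{ij}=t$ means $\omega\cdot v_j=b_j$. Write one coordinate of $s_i$ as $d^{1/4}x$, with $|x|\le1$. For fixed $t$, each finite $b_l$ is quadratic in $x$ and varies by $O(1)$.

Except with negligible probability, $|\omega\cdot v_l|\le\ell$ for all $l$. So at negligible cost we may delete from (14) the constraints with $b_l(0)>2\ell$. We may also replace (14) by zero if some $b_l(0)<-2\ell$ or if $|b_j(0)|>2\ell$. Change variables from $t$ to $b_j(0)$. The expectation of each modified indicator becomes an integral of $\sigma_{\{j\}}(b(x))$ over a subset of $[-2\ell,2\ell]$ that does not depend on $x$. Lemma 5 now proves the claim.

Write $\varepsilon_e$ for the product of the two labels on $e$. Then

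$$E(U-U')^2=\sum_{e,e'}E\,\varepsilon_e\varepsilon_{e'}\chi_e\chi_{e'} .$$

By (10) and (13), the terms with $e=e'$ contribute $O(N^{1-\kappa_0})$. So do the terms whose vertices include two partners, since there are $O(N^2)$ of these on three vertices and $O(N^3)$ on four.

In any other term, let $q\in\{2,4\}$ be the number of vertices lying in exactly one edge. The product of their labels is $\varepsilon_e\varepsilon_{e'}$. Average $f$ over all signals except those of these $q$ vertices and their partners. The average is smooth at scale $d^{1/4}$ and satisfies (13). The term equals the integral of this average against

$$\lambda=\{(F\otimes G-G\otimes F)/2\}^{\otimes q}.$$

A monomial of degree below $kq$ has degree below $k$ in some pair of partners, so its $\lambda$-integral is $O(N^{-10})$. By Lemma 6, the absolute value of the term is at most

$$C(d^{-1/4}N^\eta)^{kq}P(e,e'\in\mathscr B)+O(N^{-10}).$$

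Summing and using (10),

$$E(U-U')^2\le CN^{-\kappa_0+4k\eta}\,(N+N^{3/2}d^{-k/2}+N^2d^{-k}).$$

The middle term in parentheses is the geometric mean of the other two, so the result follows. □

Let $\mathscr H$ be the $\sigma$-field generated by the labels, the set $H$, and the points $Z_j$ with $j\in H$. Given $\mathscr H$, the other points are independent. Their noise has the law of a standard normal vector $W^\circ$ conditioned on the corresponding value of $a$ being below $1/2$. Let $\hat g(x)$ be the conditional expectation, given $\mathscr H$, of the label of the hub nearest to $(x,W^\circ)$. Set $\hat g=0$ if $H$ is empty.

**PROPOSITION 3.** *We have $\int|\hat g|\,d\phi=o_P(1)$ and*

$$\int(\hat g-g_N)\,d\nu=o_P(d^{-k/2}+N^{-1}).$$

**PROOF.** Put $L=\sqrt d/\ell$ and let $x\in[-L,L]^r$. Add two query points $0$ and $0'$, each with signal $x$ and with independent standard normal noise. Since $2x\cdot S_l-|S_l|^2=o(\tau)$, expansion (9) holds for $D_{0l}-|x|^2$. Parts (i) and (ii) of Lemma 3 also hold for the query points. So, except with negligible probability, the nearest hub $j$ and the nearest sample point $l$ satisfy $0\to j$ and $0\to l$. They differ only if $0\Rightarrow l$, which by (11) has probability $O(N^{-0.008})$.

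Let $w_j$ be the probability, given the sample, that $j$ is the hub nearest to $0$. Put $\tilde g=\sum_j\varepsilon_jw_j$. We have shown that $E\tilde g=g_N(x)+O(N^{-0.008})$. Resampling a pair changes $\tilde g$ by at most twice the sum of the weights of its members before and after resampling. By the Efron–Stein inequality and (11),

$$\operatorname{Var}\tilde g\le CE\sum_jw_j^2\le CN\,P(0\to1,\ 0'\to1)+O(N^{-10})=O(N^{-0.499}).$$

Also $|\hat g(x)-\tilde g|\le2P(a_1\ge1/2)\le N^{-0.24}$. Thus

$$\sup_{x\in[-L,L]^r}E|\hat g(x)-g_N(x)|=O(N^{-0.008}). \tag{16}$$

Since $\theta_NL\to0$, Proposition 1(b) shows that $g_N\to0$ uniformly on this cube. This proves the first assertion. By Cauchy's estimates, the same proposition shows that $g_N$ is smooth at scale $L$.

The function $\hat g$ is also smooth at scale $L$ whenever the hubs satisfy Lemma 3(i). To see this, give the query point $0$ the noise $W^\circ$, condition on $|W^\circ|$, fix a hub $j$, and put $t=D_{0j}-|x|^2$. Then $j$ is the nearest hub exactly when $D_{0l}-|x|^2>t$ for all other hubs $l$. The thresholds are those in (15), with $t_l=t$ and with $|S_l|^2-2x\cdot S_l$ in place of $|s_i-s_l|^2$. They are affine in $x$ and vary by $o(1)$ on the cube. So the argument following (15) applies. Summing over $j$ costs a factor of at most $N$.

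Apply Lemma 6 to $\hat g-g_N$, with $\lambda=\nu$ and $m=k$. Using (16) at the grid points, the integral is

$$O_P\big(\ell^kN^{k\eta-0.008}d^{-k/2}+N^{-10}\big),$$

which proves the second assertion. □

**PROOF OF THEOREM 3.** Take $\kappa$ from Lemma 1 with $\gamma=0$, and put $\delta=\kappa/k$. By a subsequence argument, it suffices to treat the cases $d\le N^\delta$ and $d\ge N^\delta$.

In the first case $\theta_N^k\ge N^{-\kappa/2}$. So $\mu_N\to\infty$, and (2) and (7) give $T_N/\mu_N\to1$ in probability.

In the second case, let $n_+$ and $n_-$ count the points outside $H$ with labels $1$ and $-1$. They are independent binomial variables with parameters $n$ and $1-o(1)$, the same for both. Hence $2n_+/N\to1$ in probability and $n_+-n_-=o_P(\sqrt N)$. By Proposition 3 and (7),

$$E[U'\mid\mathscr H]=2n_+\int\hat g\,d\nu+(n_+-n_-)\int\hat g\,dG=\sqrt N\{\mu_N+o_P(1+\mu_N)\}.$$

Given $\mathscr H$, the variable $U'$ is a sum of $N-o_P(N)$ independent signs. Their means are $\int\hat g\,dF$ or $-\int\hat g\,dG$, both of which are $o_P(1)$. By the central limit theorem for bounded summands,

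$$\xi_N:=N^{-1/2}(U'-E[U'\mid\mathscr H])\to_{\mathscr D}\mathscr N(0,1).$$

Proposition 2 now gives $T_N=\xi_N+\mu_N+o_P(1+\mu_N)$, which proves both limit statements. The formula for the power follows by taking subsequences along which $\mu_N$ converges in $[0,\infty]$. □

## 5. Proof of Theorem 4.

**LEMMA 7.** *For each $\theta\in(0,\infty)$ and $r\ge1$, there are laws $F,G$ on $\mathbb R^r$ with smooth compactly supported densities such that $J(\theta)<0$.*

**PROOF.** By scaling, we may take $\theta=1$. Let $\delta_x$ be the unit mass at the point $x$ of the first coordinate axis. For small $\eta>0$, put

$$\phi=(1-2\eta)\delta_0+\eta\delta_2+\eta\delta_4,\qquad\nu_0=20\delta_2-\delta_4-19\delta_0,\qquad\nu=\eta\nu_0/20 .$$

Then $F=\phi+\nu$ and $G=\phi-\nu$ are probability laws. As $\eta\to0$, the denominator in the definition of $J(1)$ tends to $e^{-x^2/2}$. Since $\nu_0$ has total mass zero,

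$$\begin{aligned}\frac{400J(1)}{\eta^2}&\to\iint(e^{xy}-1)e^{-y^2/2}\,\nu_0(dx)\,\nu_0(dy)\\&=400(e^2-e^{-2})-20(e^8-1)(e^{-2}+e^{-8})+(e^8-e^{-8})\\&<2902-8085+2981<0 .\end{aligned}$$

Fix $\eta$ with $J(1)<0$. The functional $J(1)$ is weakly continuous on pairs of laws supported in a fixed compact set. So convolving both laws with a sufficiently narrow smooth bump preserves its sign. □

**PROOF OF THEOREM 4.** Assume (a) and (b), and let $F\ne G$. Every subsequence has a further subsequence on which $\ell/d\to\infty$ or $\ell/d\to0$. In the first case $T_N/\sqrt N\to J(\infty)>0$ by Theorem 2. In the second case (a) gives $\mu_N=N^{1/2-o(1)}$, and Theorem 3 applies. In both cases the power tends to $1$.

If (a) fails, then $d\ge N^\delta$ along a subsequence, for some $\delta>0$. Take an integer $k>1/\delta$. Choose smooth compactly supported densities whose difference is a nonzero multiple of $\partial^kb/\partial x_1^k$, where $b$ is a smooth bump of integral $1$. Their moments first differ at order $k$. Along the subsequence $\mu_N\to0$, so the power tends to $\alpha$ by Theorem 3.

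Finally, suppose $\ell/d\to\gamma\in(0,\infty)$, possibly along a subsequence. Take the pair in Lemma 7 with $I(\theta)=\gamma$. By Theorem 2, $T_N/\sqrt N\to J(\theta)<0$ in probability, so the power tends to $0$. This proves the necessity of (b) and the last assertion. □
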